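\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{The optimal input size of DeepONets for the Calder\'on mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

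\begin{abstract}
Castro, Mu\~noz and Valenzuela proved that DeepONets approximate, in mean square, the mapping from a conductivity to its Dirichlet-to-Neumann operator. Such a network reads only $n$ coordinates of the conductivity in an orthonormal basis. We find the best accuracy that can be guaranteed for every distribution of conductivities, when the basis may be adapted to the distribution. For smoothness $s$ in dimension $d$ it has exact order $n^{-1/2-2s/d}$, whereas principal components cannot guarantee more than $n^{-2s/d}$. Under ellipticity bounds alone the guaranteed error does not tend to zero. Its limit has exact order $\delta^4$, where $\delta$ is the contrast.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Setting: the Calder\'on mapping}

Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded domain. Let $X(\Omega)$ be the set of functions in $L^\infty(\Omega)$ with positive essential infimum. For $a\in X(\Omega)$ and $f\in H^{1/2}(\partial\Omega)$, write $u_a^f\in H^1(\Omega)$ for the solution of
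\[
\Dv(a\nabla u)=0\quad\text{in }\Omega,\qquad u=f\quad\text{on }\partial\Omega .
\]
We identify the Dirichlet-to-Neumann operator with the bilinear form
\[
\Lambda_a(f,g)=\int_\Omega a\nabla u_a^f\cdot\nabla u_a^g ,
\]
and call $\Lambda\colon a\mapsto\Lambda_a$ the {\bf Calder\'on mapping}.

Throughout, $\mu$ is a Borel probability measure on $H^{1/2}(\partial\Omega)$ with finite second moment, not concentrated on the constant functions. Following \cite{CMV}, we regard $\Lambda_a$ as an element of the separable Hilbert space
\[
W_\mu=L^2\big(H^{1/2}(\partial\Omega)\times H^{1/2}(\partial\Omega),\mu\otimes\mu;\R\big).
\]

\subsection{Brief review of results}

The Calder\'on mapping is injective on smooth conductivities when $d\ge3$, by Sylvester and Uhlmann \cite{SU}. Caro and Rogers \cite{CR} extended this to Lipschitz conductivities, and Astala and P\"aiv\"arinta \cite{AP} treated all of $X(\Omega)$ when $d=2$. Under smoothness bounds the inverse has a logarithmic modulus of continuity \cite{Al}. Mandache \cite{Man} showed that a logarithm is unavoidable, because the boundary operators form a set of very small metric entropy.

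Castro, Mu\~noz and Valenzuela \cite{CMV} studied the approximation of $\Lambda$ by neural networks. If $m>d/2$ and $\eta$ is any finite measure on $H^m(\Omega)$ with finite second moment, they prove that
\begin{equation}\label{eq:CMV}
\inf_{F\ \mathrm{DeepONet}}\ \int_{X(\Omega)\cap H^m(\Omega)}\norm{\Lambda_a-F(a)}_{W_\mu}^2\,\eta(da)=0 .
\end{equation}

\subsection{Main goal}

A DeepONet in \eqref{eq:CMV} first replaces $a$ by its first $n$ coordinates in an orthonormal basis. Both the basis and the measure $\eta$ are arbitrary in \cite{CMV}, and $n$ is not estimated. This suggests the following question.

\begin{quote}
\emph{If the basis is chosen as well as possible for $\eta$, how many coordinates are needed for a given accuracy? Can their number be bounded independently of $\eta$?}
\end{quote}

Since the range of $\Lambda$ is so small, one might expect very few coordinates to suffice. However, oscillations of $a$ that the coordinates miss still change $\Lambda_a$ at second order. We find the exact rate, with no logarithmic loss, on Sobolev and H\"older balls. We also show that ellipticity alone gives no bound independent of $\eta$.

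\subsection*{Organization of this paper}

Section \ref{S:lit} discusses related work, and Section \ref{S:don} fixes the architecture. The results are stated in Section \ref{S:main}. Section \ref{S:pde} collects elliptic estimates. The upper and lower bounds under smoothness assumptions are proved in Sections \ref{S:up} and \ref{S:low}. Section \ref{S:rough} treats conductivities without smoothness bounds, and Section \ref{S:disc} lists what remains open.

\section{Linear encoders in operator learning}\label{S:lit}

\subsection{Brief overview}

DeepONets go back to Chen and Chen \cite{CC} and to Lu, Jin and Karniadakis \cite{LJK}. In the error analyses of \cite{BHKS,LMK}, the loss due to the encoder is bounded through the error of reconstructing the input. This leads to principal components as the preferred coordinates. On a ball of smoothness $s$, the resulting rate is at best $n^{-s/d}$ for general $\eta$. The lower bounds of Lanthaler and Stuart \cite{LS} concern the hardest operator in a large class, and do not apply to one given equation.

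The work closest to our question is that of Zahm, Constantine, Prieur and Marzouk \cite{ZCPM}. They choose the encoder from gradients of the operator, and obtain a better upper bound than the one for principal components. Their argument needs $\eta$ to be Gaussian, or to satisfy a subspace Poincar\'e inequality. Our upper bound assumes nothing about $\eta$ beyond its support, and it comes with a matching lower bound.

\subsection{Neural operators for the Calder\'on problem}

Kow, Aspri, Francini and Wang \cite{KAFW} recently gave a quantitative approximation theorem for $\Lambda$, with algebraic upper bounds on the ranks of a neural operator. They work on a ball, with conductivities in $H^s$, $s>2+d/2$, that equal $1$ near the boundary and satisfy a smallness condition. Their architecture applies nonlinear functions to $a$ before projecting, so it differs from that of \cite{CMV}. The inverse mapping is treated in \cite{CMV,dHKLN}. We know of no earlier sharp rate, or lower bound, for the input size of a DeepONet approximating $\Lambda$.

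\subsection{Ideas taken from other fields}

Subtracting a coarse approximation and sampling the remainder is Bakhvalov's method \cite{Ba}. Heinrich \cite{He} developed it for elliptic problems in which the solution depends linearly on the input. Gaussian sketches of Sobolev functions appear in Math\'e \cite{Ma}, and linear sketches of a quadratic quantity in \cite{AMS}.

Section \ref{S:low} uses a second-order information inequality in the manner of Bhattacharyya \cite{Bh}. Section \ref{S:rough} uses the small discrepancy of the ``greater-than'' function, known in communication complexity \cite{BW}. Deriving it from Hilbert's inequality follows the classical treatment of the triangular projection \cite{KP}.

\section{DeepONets and their input size}\label{S:don}

We take $H=L^2(\Omega)$ as the input space. Fix a continuous activation function that is not a polynomial, and an orthonormal basis $(g_i)$ of $W_\mu$. For an orthonormal basis $(e_i)$ of $H$, set
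\[
P_{H,n}a=(\langle a,e_i\rangle_H)_{i=1}^n,\qquad E_{W_\mu,m}y=\sum_{i=1}^m y_ig_i .
\]

\begin{definition}[\cite{CMV}]
A DeepONet of {\bf input size} $n$, built on the basis $(e_i)$, is a mapping
\[
F=E_{W_\mu,m}\circ\mathcal N^\theta\circ P_{H,n},
\]
where $\mathcal N^\theta\colon\R^n\to\R^m$ is a feedforward neural network. The number $m$ and the hidden layers are unrestricted.
\end{definition}

For a closed set $\cA\subset H$ of conductivities, let $\mathcal P(\cA)$ be the set of Borel probability measures on $\cA$. We study
\[
\cE_n(\cA)=\sup_{\eta\in\mathcal P(\cA)}\ \inf_F\ \norm{\Lambda-F}_{L^2(\eta;W_\mu)},\qquad
\cU_n(\cA)=\inf_F\ \sup_{a\in\cA}\ \norm{\Lambda_a-F(a)}_{W_\mu}.
\]
Both infima run over all DeepONets of input size $n$, built on any basis. Both sequences are nonincreasing, and $\cE_n\le\cU_n$.

By a \emph{sensor} we mean a functional $a\mapsto\int_\Omega a\phi$ with $\phi\in L^2(\Omega)$. On equicontinuous classes we also allow $a\mapsto a(x)$ with $x\in\Omega$.

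\begin{lemma}\label{L:real}
Let $\cA$ be bounded in $H$ and in $L^\infty(\Omega)$. Let $\ell=(\ell_1,\dots,\ell_k)$ be sensors, let $D\colon\overline{\ell(\cA)}\to W_\mu$ be continuous, and let $\tau>0$. There are $v_1,\dots,v_k\in H$ with the following property. Whenever they lie in the span of $e_1,\dots,e_n$, some DeepONet $F$ of input size $n$ built on $(e_i)$ satisfies
\[
\sup_{a\in\cA}\norm{F(a)-D(\ell a)}_{W_\mu}\le\tau .
\]
\end{lemma}

\begin{proof}
The range of $D$ is compact. So projecting onto $g_1,\dots,g_m$ changes $D$ by at most $\tau/3$ if $m$ is large. By Tietze's theorem and universal approximation \cite{LLPS}, the projected map is within $\tau/3$ of some $E_{W_\mu,m}\circ\mathcal N^\theta$.

The network is uniformly continuous on bounded sets. By equicontinuity, replacing point values by averages over small balls costs at most $\tau/3$. Each sensor now has the form $\langle\cdot,v_j\rangle_H$. It is then a linear function of $P_{H,n}a$, which we absorb into the first layer.
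\end{proof}

\section{Main results}\label{S:main}

We consider two scales of smoothness, each with a norm for the voltages:
\begin{itemize}
\item[(H)] $X^s=C^s(\overline\Omega)$ with $s>0$ not an integer, and $\norm f_*=\norm f_{C^{1+s}(\partial\Omega)}$;
\item[(S)] $X^s=H^s(\Omega)$ with $s>d/2$, and $\norm f_*=\norm f_{H^{s+1/2}(\partial\Omega)}$.
\end{itemize}
For arbitrary $M>1$ and $R>0$, let
\[
\cA_s=\{a:\ M^{-1}\le a\le M,\ \norm{a-1}_{X^s}\le R\}.
\]
For the upper bounds on $\cA_s$, and only there, we need
\begin{equation}\label{eq:mu}
\int\norm f_*^2\,\mu(df)<\infty .
\end{equation}
The positive constants $c,C$ depend only on $\Omega$, $\mu$, $X^s$, $M$ and $R$.

\subsection{The optimal rate in mean square}

\begin{theorem}\label{T1}
Assume {\rm(H)} or {\rm(S)}, and \eqref{eq:mu}. Then for all $n\ge1$,
\[
c\,n^{-\frac12-\frac{2s}d}\le\cE_n(\cA_s)\le C\,n^{-\frac12-\frac{2s}d}.
\]
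For each $\eta\in\mathcal P(\cA_s)$, a single orthonormal basis gives the upper bound for all $n$. In case {\rm(H)}, a single measure $\eta$ gives the lower bound for all $n$.
\end{theorem}

The exponent exceeds $1/2$ in every dimension, however small the H\"older exponent is. The proof draws the sensors at random, from a law that depends on neither $\eta$ nor $\mu$.

\begin{remark}
In case {\rm(S)}, the theorem and its proof are unchanged if the input space is $H=H^s(\Omega)$, as in \eqref{eq:CMV}.
\end{remark}

\subsection{Uniform approximation and principal components}

The two customary choices of basis lose a factor $n^{1/2}$.

\begin{theorem}\label{T2}
Under the same assumptions, the following hold for all $n\ge1$.
\begin{enumerate}
\item[(i)] $c\,n^{-2s/d}\le\cU_n(\cA_s)\le C\,n^{-2s/d}$.
\item[(ii)] For every orthonormal basis there is $\eta\in\mathcal P(\cA_s)$ such that all DeepONets of input size $n$ built on it satisfy $\norm{\Lambda-F}_{L^2(\eta;W_\mu)}\ge c\,n^{-2s/d}$.
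\item[(iii)] There is $\eta\in\mathcal P(\cA_s)$ for which the same lower bound holds whenever $e_1,\dots,e_n$ are the leading eigenvectors of the covariance operator of $\eta$ in $L^2(\Omega)$.
\end{enumerate}
\end{theorem}

\subsection{Conductivities without smoothness bounds}

Letting $s\to0$ in Theorem \ref{T1} suggests the rate $n^{-1/2}$ on
\[
\cB_\delta=\{a\in L^\infty(\Omega):\ |a-1|\le\delta\ \text{a.e.}\}.
\]
In fact there is no convergence at all.

\begin{theorem}\label{T3}
There are $c,C>0$, depending only on $\Omega$ and $\mu$, such that for $0<\delta\le1/2$,
\[
c\,\delta^4\le\lim_{n\to\infty}\cE_n(\cB_\delta)\le C\delta^4,\qquad
c\,\delta^2\le\lim_{n\to\infty}\cU_n(\cB_\delta)\le C\delta^2 .
\]
For each $n$, the first lower bound holds for a measure carried by a bounded finite dimensional family of $C^\infty$ conductivities, all equal to $1$ near $\partial\Omega$.
\end{theorem}

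These measures satisfy the hypotheses of \eqref{eq:CMV} for every $m$. Hence the input size in \eqref{eq:CMV} cannot be bounded in terms of $\Omega$, $\mu$, the accuracy and the ellipticity constants, even with the best basis.

\subsection{Method of proof}

For the upper bound in Theorem \ref{T1} we write $a=b+h$, where $b$ is known from $O(n)$ sensors and $h$ has size $n^{-s/d}$. We expand $\Lambda_a$ in powers of $h$ and estimate each term from random sensors. The sensors must be chosen before $b$ is known, although every term depends on $b$. For small $s$, the quadratic term is a singular integral, and we need its cancellation to avoid a logarithm.

The lower bounds in Theorems \ref{T1} and \ref{T2} all follow from one fact: the dissipated power is strongly concave along oscillatory perturbations of $a$.

For Theorem \ref{T3} we superpose two oscillations, in different directions and at widely separated frequencies. The effective conductivity records which one is faster, at order $\delta^4$. We show that a bounded number of linear functionals cannot make this comparison.

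\section{A brief review of elliptic estimates}\label{S:pde}

\subsection{Expansion of the Dirichlet-to-Neumann operator}

For $b\in X(\Omega)$ and $G\in L^2(\Omega;\R^d)$, put $\Gamma_bG=\nabla w$, where $w\in H^1_0(\Omega)$ solves $\Dv(b\nabla w)=\Dv G$. The operator $\Gamma_b$ is self-adjoint on $L^2$, with norm at most $\norm{1/b}_\infty$. It depends continuously on $b\in L^\infty$ in operator norm, and
\begin{equation}\label{eq:var}
\int_\Omega G\cdot\Gamma_bG=\sup_{0\ne\phi\in H^1_0(\Omega)}\frac{\big(\int_\Omega G\cdot\nabla\phi\big)^2}{\int_\Omega b|\nabla\phi|^2}.
\end{equation}

Let $a=b+h\in X(\Omega)$, $U=\nabla u_b^f$ and $V=\nabla u_b^g$. The weak formulations give
\begin{equation}\label{eq:id}
\Lambda_a(f,g)-\Lambda_b(f,g)=\int_\Omega hV\cdot\nabla u_a^f,\qquad
\nabla u_a^f-U=-\Gamma_b(h\nabla u_a^f)=-\Gamma_a(hU).
\end{equation}
These identities also hold for symmetric matrix conductivities. If $\norm h_\infty\norm{1/b}_\infty<1$, iteration yields
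\begin{equation}\label{eq:born}
\Lambda_a(f,g)=\Lambda_b(f,g)+\sum_{k\ge1}(-1)^{k-1}I_k,\qquad
I_k=\int_\Omega hV\cdot(\Gamma_bh)^{k-1}U .
\end{equation}
Here $h$ acts by multiplication, and $|I_k|\le\norm h_\infty^k\norm{1/b}_\infty^{k-1}\norm U_2\norm V_2$.

\subsection{Regularity}

Put $\alpha=\min(s,\frac12)$ in case (H), and $\alpha=\min(s-\frac d2,\frac12)$ in case (S). In both cases $X^s$ is an algebra embedded in $C^\alpha(\overline\Omega)$.

\begin{lemma}\label{L:reg}
Let $b\ge1/(2M)$ and $\norm b_{X^s}\le R'$. With constants that also depend on $R'$:
\begin{enumerate}
\item[(a)] $\norm{\Gamma_bG}_{C^\alpha}\le C\norm G_{C^\alpha}$.
\item[(b)] $\norm{\nabla u_b^f}_{X^s}\le C\norm f_*$.
\item[(c)] If $x,y\in\Omega$, $|x-y|=4r$, and $G\in L^2$ vanishes outside $B(y,r)$, then $|\Gamma_bG|\le Cr^{-d}\norm G_{1}$ on $\Omega\cap B(x,r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a), and part (b) in case (H), are the global Schauder estimates \cite[Chapter 6 and Section 8.11]{GT}.

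For (b) in case (S), we may assume by approximation that $b$ and $f$ are smooth. Fix $t$ with $\max(d/2,s-1)<t<s$. Multiplication maps $H^{s-1}\times H^t$ into $H^{s-1}$, and $u=u_b^f$ solves $\Delta u=-\nabla\log b\cdot\nabla u$. Therefore
\[
\norm u_{H^{s+1}}\le C\big(\norm u_{H^{t+1}}+\norm f_*\big).
\]
Interpolate $H^{t+1}$ between $H^1$ and $H^{s+1}$, and use the energy estimate.

Part (c) is a form of the Green function bounds of \cite{GW}. If $w\in H^1_0(\Omega)$ solves $\Dv(b\nabla w)=0$ in $\Omega\cap B(z,2r)$, the rescaled interior and boundary Schauder estimates give
\begin{equation}\label{eq:loc}
\norm{\nabla w}_{L^\infty(\Omega\cap B(z,r))}\le Cr^{-d/2}\norm{\nabla w}_{L^2(\Omega\cap B(z,2r))}.
\end{equation}
Let $G'$ vanish outside $B(x,2r)$. Then \eqref{eq:loc} at $z=y$ gives
\[
\Big|\int G'\cdot\Gamma_bG\Big|=\Big|\int G\cdot\Gamma_bG'\Big|\le Cr^{-d/2}\norm G_1\norm{G'}_2 .
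\]
Thus $\norm{\Gamma_bG}_{L^2(\Omega\cap B(x,2r))}\le Cr^{-d/2}\norm G_1$. Now apply \eqref{eq:loc} at $z=x$.
\end{proof}

\section{Construction of the required DeepONets}\label{S:up}

In this section we assume \eqref{eq:mu}, and write $N=n^{1/d}$ and $\eps=N^{-s}$. The main step is the following.

\begin{proposition}\label{P}
For all large $n$ there are a random family $\ell^\omega$ of at most $Cn$ sensors, and continuous maps $D^\omega\colon\ell^\omega(\cA_s)\to W_\mu$, such that $D^\omega(\ell^\omega a)$ is measurable in $(\omega,a)$ and
\[
\sup_{a\in\cA_s}\E\norm{\Lambda_a-D^\omega(\ell^\omega a)}_{W_\mu}^2\le Cn^{-1}\eps^4 .
\]
\end{proposition}

\subsection{The coarse part of the conductivity}

Place $\overline\Omega$ inside a large flat torus. Let $(\phi_j)$ be the real trigonometric orthonormal basis of the torus, with $-\Delta\phi_j=\kappa_j^2\phi_j$ and $\kappa_j\ge0$. Stein's extension operator \cite{St}, followed by a cutoff, extends functions on $\Omega$ to the torus. It is bounded in $L^2$ and, by interpolation, in $X^s$.

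Let $\widehat w_j$ be the coefficients of the extension of $w$. Each $w\mapsto\widehat w_j$ is a sensor. Fix a smooth $\vartheta\colon[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put
\[
Sw=\sum_j\vartheta(\kappa_j/N)\,\widehat w_j\,\phi_j|_\Omega .
\]
The sum has $O(n)$ terms. For $\norm w_{X^s}\le1$, the standard estimates for smooth Fourier truncation give
\begin{equation}\label{eq:S}
\norm{Sw}_{X^s}\le C,\qquad\norm{w-Sw}_2\le C\eps,\qquad\norm{w-Sw}_\infty\le CN^{-\alpha}.
\end{equation}
In case (H) they also give
\begin{equation}\label{eq:SH}
\norm{w-Sw}_\infty\le C\eps,\qquad\norm{w-Sw}_{C^\alpha}\le C\eps N^\alpha .
\end{equation}

For $a\in\cA_s$, set $b=Sa$ and $h=a-b$. We take $n$ so large that $\norm h_\infty\le1/(4M)$ for all such $a$. Then Lemma \ref{L:reg} and \eqref{eq:born} apply to $b$. We spend $O(n)$ sensors to learn $b$. After that, reading a sensor on $a$ is the same as reading it on $h$.

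All our approximations of $\Lambda_a(f,g)$ will be bilinear in $(f,g)$, so we normalize $\norm f_*=\norm g_*=1$. Then $U$, $V$ and $w=U\cdot V$ are bounded in $X^s$. Fix an integer $k_0\ge2$ with $k_0\alpha\ge d/2+2s$. By \eqref{eq:born} and \eqref{eq:S},
\begin{equation}\label{eq:dec}
\Lambda_a(f,g)=\Lambda_b(f,g)+\int_\Omega h\,Sw+I_1'+\sum_{k=2}^{k_0}(-1)^{k-1}I_k+O(n^{-1/2}\eps^2),
\end{equation}
where $I_1'=\int_\Omega h(w-Sw)$. The first two terms are computed exactly from $b$ and the $O(n)$ numbers $\int_\Omega h\phi_j$, $\kappa_j\le2N$.

It remains to estimate $I_1',I_2,\dots,I_{k_0}$, each with root mean square error $O(n^{-1/2}\eps^2)$. For each we may use $O(n)$ random sensors, chosen independently of $a$, $f$ and $g$.

\subsection{The Sobolev case}

We have $h=\sum_{\kappa_j>N}y_j\kappa_j^{-s}\phi_j$ on $\Omega$. Here each $y_j$ is a sensor applied to $a$, and $\sum y_j^2\le C$. Since $s>d/2$, we can choose $N'$, independent of $a$, such that the partial sum $h^\flat$ over $N<\kappa_j\le N'$ satisfies $\norm{h-h^\flat}_\infty\le n^{-1/2}\eps^2$. Replacing $h$ by $h^\flat$ in $I_1'$ and in the $I_k$ causes an acceptable error. Moreover $\norm{h^\flat}_{C^\alpha}\le C$ and $\norm{h^\flat}_2\le C\eps$.

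Let $y$ now be the finite vector of coefficients of $h^\flat$. Take independent standard Gaussian vectors $\xi_1,\dots,\xi_n$ of the same length, and define
\[
\tilde y=\frac1n\sum_{i=1}^n(\xi_i\cdot y)\xi_i,\qquad
\tilde h=\sum_j\tilde y_j\kappa_j^{-s}\phi_j,\qquad z=\tilde h-h^\flat .
\]
The function $\tilde h$ is determined by the $n$ sensors $\xi_i\cdot y$. For every vector $v$,
\[
\E|(\tilde y-y)\cdot v|^2=n^{-1}\big(|y|^2|v|^2+(y\cdot v)^2\big)\le Cn^{-1}|v|^2 .
\]
First take $v_j=\kappa_j^{-s}\int_\Omega\psi\phi_j$, with $\psi\in L^2(\Omega)$, and use Bessel's inequality. Then take $v_j=\kappa_j^{-s}\phi_j(x)$, and use $\sum_{\kappa_j>N}\kappa_j^{-2s}\le Cn\eps^2$. We obtain
\begin{equation}\label{eq:sk}
\E\Big|\int_\Omega z\psi\Big|^2\le Cn^{-1}\eps^2\norm\psi_2^2,\qquad
\sup_{x\in\Omega}\E|z(x)|^2\le C\eps^2 .
\end{equation}
By the first bound and \eqref{eq:S}, $\int\tilde h(w-Sw)$ estimates $I_1'$ as required.

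For $2\le k\le k_0$, take independent copies $\tilde h_p=h^\flat+z_p$, $1\le p\le k$. We estimate $I_k$ by $\int\tilde h_1V\cdot\Gamma_b\tilde h_2\cdots\Gamma_b\tilde h_kU$. By telescoping and self-adjointness, this differs from the expression with $h^\flat$ in all places by
\[
\sum_{p=1}^k\int_\Omega z_p\,V_p\cdot U_p,\qquad
V_p=(\Gamma_bh^\flat)^{p-1}V,\quad U_p=\Gamma_b\tilde h_{p+1}\cdots\Gamma_b\tilde h_kU,
\]
with $U_k=U$. We claim that $\E\norm{V_p\cdot U_p}_2^2\le C\eps^2$.

If $p=k$, then $U_k$ is bounded, and $\norm{V_k}_2\le C\norm{h^\flat}_2\le C\eps$ because $k\ge2$. If $p<k$, then $V_p$ is bounded by Lemma \ref{L:reg}(a). The second bound in \eqref{eq:sk} gives $\E\norm{\tilde h_kU}_2^2\le C\eps^2$ and $\sup_x\E|\tilde h(x)|^2\le C$. By independence, each further factor $\Gamma_b\tilde h_i$ multiplies the expected squared $L^2$ norm by at most $C$. So $\E\norm{U_p}_2^2\le C\eps^2$, and the claim follows.

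Since $z_p$ is independent of $U_p$, the first bound in \eqref{eq:sk} shows that each term of the sum has second moment at most $Cn^{-1}\eps^4$.

\subsection{The H\"older case}

For small $s$ the series $\sum\kappa_j^{-2s}$ diverges, and the preceding argument fails. We sample $h$ at points instead, using three elementary rules.

\begin{lemma}\label{L:MC}
In each case below, $\int\Psi$ has an unbiased linear estimator from values of $\Psi$ at random points whose law does not depend on $\Psi$.
\begin{enumerate}
\item[(a)] If $|\Psi|\le p$ on $\Omega^k$, for a given integrable $p$, then $n$ points of $\Omega^k$ give variance at most $n^{-1}(\int p)^2$.
\item[(b)] If $\Psi\in L^2(\Omega)$, then $n$ points give variance at most $|\Omega|n^{-1}\norm\Psi_2^2$.
\item[(c)] If $\Psi\in L^2(\Omega^2)$, then $n^2$ pairs $(X_i,Y_j)$, formed from only $2n$ points of $\Omega$, give variance at most
\[
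\frac Cn\Big\|\int\Psi(\cdot,y)\,dy\Big\|_2^2+\frac Cn\Big\|\int\Psi(x,\cdot)\,dx\Big\|_2^2+\frac C{n^2}\norm\Psi_2^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), average $(\int p)\Psi/p$ over independent points of density $p/\int p$. For (b), use independent uniform points. For (c), use $|\Omega|^2n^{-2}\sum_{i,j}\Psi(X_i,Y_j)$ with independent uniform points. Two summands are independent unless they share $i$, or $j$, or both. These three cases give the three terms.
\end{proof}

By \eqref{eq:SH}, the integrand of $I_1'$ is $O(\eps^2)$, so rule (b) handles this term.

\medskip
\noindent{\bf Step 1. Regularization.} Define $\rho$ by $\rho^\alpha=n^{-1/2}\eps^2$, and put
\begin{equation}\label{eq:av}
\mathsf A_\rho G(x)=\frac1{|B(0,\rho)|}\int_{\Omega\cap B(x,\rho)}G .
\end{equation}
This is a contraction on every $L^p(\Omega)$. Since $\alpha\le1/2$ and the boundary layer of width $\rho$ has measure $O(\rho)$, we have $\norm{G-\mathsf A_\rho G}_2\le C\rho^\alpha\norm G_{C^\alpha}$. Let $\Gamma^\rho=\mathsf A_\rho\Gamma_b\mathsf A_\rho$. By Lemma \ref{L:reg}(a),
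\[
\norm{(\Gamma_b-\Gamma^\rho)G}_2\le C\rho^\alpha\norm G_{C^\alpha}.
\]
We also have
\[
(\Gamma_bh)^{k-1}-(\Gamma^\rho h)^{k-1}=\sum_{p=0}^{k-2}(\Gamma^\rho h)^p(\Gamma_b-\Gamma^\rho)\,h(\Gamma_bh)^{k-2-p}.
\]
Using Lemma \ref{L:reg}(a) again, we see that replacing $\Gamma_b$ by $\Gamma^\rho$ changes $I_k$ by $O(\rho^\alpha)$, which is acceptable. Call the result $I_k^\rho$.

The operator $\Gamma^\rho$ has a continuous matrix kernel $K$, determined by $b$:
\[
K(x,y)v=|B(0,\rho)|^{-2}\int_{\Omega\cap B(x,\rho)}\Gamma_b\big(\mathbf 1_{\Omega\cap B(y,\rho)}v\big),\qquad v\in\R^d .
\]
Use the $L^2$ bound for $\Gamma_b$ when $|x-y|<4\rho$, and Lemma \ref{L:reg}(c) otherwise. This gives
\begin{equation}\label{eq:K}
|K(x,y)|\le C(\rho+|x-y|)^{-d}.
\end{equation}

\medskip
\noindent{\bf Step 2. The terms with $3\le k\le k_0$.} The number $I_k^\rho$ is the integral over $\Omega^k$ of
\[
h(x_1)\cdots h(x_k)\,V(x_1)\cdot K(x_1,x_2)\cdots K(x_{k-1},x_k)U(x_k).
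\]
This is bounded by $C\eps^k\prod_i(\rho+|x_i-x_{i+1}|)^{-d}$. The integral of this majorant is at most $C\eps^k(\log n)^{k-1}\le C\eps^2$. Rule (a) applies, and it uses $kn$ values of $h$.

\medskip
\noindent{\bf Step 3. The quadratic term.} Here Step 2 would lose a factor $\log n$. Partition $\R^d$ into a grid of cubes $Q$ of side $1/N$. For $x\in Q$, put
\[
K_0(x,y)=K(x,y)\mathbf 1_{3Q}(y),\qquad K_1=K-K_0 .
\]
Let $T_0$ and $T_1$ be the operators on $L^2(\Omega;\R^d)$ with these kernels. We have
\[
\norm{T_0G}_2^2=\sum_Q\norm{\mathbf 1_Q\Gamma^\rho(\mathbf 1_{3Q}G)}_2^2\le3^d\norm{\Gamma^\rho}^2\norm G_2^2 .
\]
Hence $T_0$ and $T_1$ have norm at most $C$. In particular, the matrix function $m(x)=\int_\Omega K_0(x,y)\,dy$ satisfies $\norm m_2\le C$.

Write $G=hU$ and $G'=hV$. By \eqref{eq:SH}, both are $O(\eps)$, and $\norm G_{C^\alpha}\le C\eps N^\alpha$. We split
\[
I_2^\rho=\iint G'(x)\cdot K_0(x,y)\big(G(y)-G(x)\big)+\int G'\cdot mG+\iint G'(x)\cdot K_1(x,y)G(y).
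\]
\begin{itemize}
\item The first integrand is bounded by $C\eps^2N^\alpha|x-y|^{\alpha-d}\mathbf 1_{|x-y|\le2\sqrt d/N}$. This majorant has integral $O(\eps^2)$. Use rule (a).
\item The second integrand has $L^2$ norm $O(\eps^2)$. Use rule (b).
\item The partial integrals of the third integrand are $G'\cdot T_1G$ and $G\cdot T_1^*G'$, and both have $L^2$ norm $O(\eps^2)$. By \eqref{eq:K}, its squared $L^2$ norm is at most
\[
C\eps^4\int_{|z|\ge1/N}|z|^{-2d}\,dz\le C\eps^4n .
\]
Use rule (c).
\end{itemize}
Each estimator has variance $O(n^{-1}\eps^4)$. Each is computed from $b$, $f$, $g$ and $O(n)$ values of $h$.

\subsection{Proof of the upper bounds}

\begin{proof}[Proof of Proposition \ref{P}]
Insert the estimators into \eqref{eq:dec}. We obtain a bilinear form $\widehat\Lambda^\omega_a$, which depends on $a$ only through a family $\ell^\omega$ of $O(n)$ sensors, and
\[
\E|\Lambda_a(f,g)-\widehat\Lambda_a^\omega(f,g)|^2\le Cn^{-1}\eps^4\norm f_*^2\norm g_*^2 .
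\]
The formulas are jointly measurable. Integrating in $\mu\otimes\mu$ and using \eqref{eq:mu} gives the error bound.

It remains to check continuity. The set $\cA_s$ is compact in $C(\overline\Omega)$. The fields $U,V$ depend continuously on $a$ in $L^2$, and hence in $C(\overline\Omega)$ by Lemma \ref{L:reg}(b). The operator $\Gamma_b$ and the kernel $K$ also depend continuously on $a$. So $\widehat\Lambda_a^\omega(f,g)$ is continuous in $a$, and it is bounded by $C_\omega\norm f_*\norm g_*$. By dominated convergence, $a\mapsto\widehat\Lambda^\omega_a\in W_\mu$ is continuous. By compactness, $\ell^\omega\colon\cA_s\to\ell^\omega(\cA_s)$ is a quotient map. Hence $\widehat\Lambda^\omega_a=D^\omega(\ell^\omega a)$ with $D^\omega$ continuous.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{T1}]
Fix $\eta$. For each large $k$, apply Proposition \ref{P} with $n=2^k$. By Fubini's theorem, some realization $\omega$ has error at most $C2^{-k(1/2+2s/d)}$ in $L^2(\eta;W_\mu)$. Lemma \ref{L:real}, with $\tau$ of the same size, provides a block of at most $C2^k$ vectors of $H$.

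List the blocks in order. After each block, insert the next term of a fixed dense sequence in $H$. The Gram--Schmidt process, with dependent vectors discarded, yields an orthonormal basis. The span of its first $C'2^k$ elements contains the block with index $k$. Given an input size $n$, use the largest $k$ with $C'2^k\le n$. For the boundedly many $n$ for which no block is available, take $F=0$.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{T2}]
Keep only the first two terms of \eqref{eq:dec}, which use $O(n)$ deterministic sensors. By \eqref{eq:id}, the error is exactly
\[
I_1'-\int_\Omega hV\cdot\Gamma_a(hU).
\]
By \eqref{eq:S} this is $O(\eps^2)\norm f_*\norm g_*$. The decoder is continuous as above, and Lemma \ref{L:real} concludes the proof.
\end{proof}

\section{Lower bounds under smoothness assumptions}\label{S:low}

\subsection{Reduction to a single voltage}\label{S:red}

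Since $\mu$ is not concentrated on the constants, there is a continuous linear functional $\lambda$ on $H^{1/2}(\partial\Omega)$ that vanishes on constants and has $\int\lambda^2d\mu>0$. Put $f_0=\int\lambda(f)f\,\mu(df)$. Then $\lambda(f_0)>0$, so $f_0$ is not constant. By bilinearity,
\[
\Phi(a):=\Lambda_a(f_0,f_0)=\langle\Lambda_a,\lambda\otimes\lambda\rangle_{W_\mu}.
\]
Hence for every DeepONet $F$ of input size $n$ there is a continuous $D\colon\R^n\to\R$ with
\begin{equation}\label{eq:red}
|\Phi(a)-D(P_{H,n}a)|\le C\norm{\Lambda_a-F(a)}_{W_\mu}.
\end{equation}
From now on, the only property of $P_{H,n}$ we use is that it is a linear map into $\R^n$.

Write $u_a=u_a^{f_0}$. The harmonic function $u_1$ is not constant. After rescaling $\lambda$ and rotating coordinates, we may assume that $\nabla u_1(x_0)=\mathbf e=(1,0,\dots,0)$ at some $x_0\in\Omega$.

\subsection{Strong concavity}

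Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. Given a cube $Q_0$ and $q=2^{kd}$, divide $Q_0$ into $q$ cubes $x_i+(0,r)^d$. Set
\[
h_\zeta(x)=\sum_{i=1}^q\zeta_i\,\psi\Big(\frac{x-x_i}r\Big),\qquad\zeta\in\R^q .
\]

\begin{lemma}\label{L:conc}
There are a cube $Q_0\Subset\Omega$ and $c_1>0$ such that, whenever $\norm{a-1}_{C^\alpha}\le c_1$,
\[
\frac{d^2}{dt^2}\Big|_{t=0}\Phi(a+th_\zeta)\le-\frac cq|\zeta|^2\qquad\text{for all $q$ and $\zeta$.}
\]
\end{lemma}

\begin{proof}
The function $u_a-u_1\in H^1_0(\Omega)$ solves $\Dv(a\nabla(u_a-u_1))=-\Dv((a-1)\nabla u_1)$. By the energy and interior Schauder estimates, its gradient is $O(c_1)$ on a fixed neighbourhood of $x_0$. So, for any given $\tau>0$, we can choose $Q_0$ and $c_1$ such that $|\nabla u_a-\mathbf e|\le\tau$ on $Q_0$.

By \eqref{eq:born}, the second derivative equals $-2\int G\cdot\Gamma_aG$, with $G=h_\zeta\nabla u_a$. In \eqref{eq:var}, take
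\[
\phi(x)=r\sum_i\zeta_i\,(\partial_1\psi)\Big(\frac{x-x_i}r\Big).
\]
Then $\int a|\nabla\phi|^2\le Cr^d|\zeta|^2$. Since $\int\psi\,\partial_1^2\psi=-\norm{\partial_1\psi}_2^2$, we also have
\[
-\int G\cdot\nabla\phi\ge r^d|\zeta|^2\big(\norm{\partial_1\psi}_2^2-\tau\norm{\psi\nabla\partial_1\psi}_1\big).
\]
Choose $\tau$ so that the bracket is positive, and note that $r^d=|Q_0|/q$.
\end{proof}

Given $n$, let $q=2^{kd}$ be the smallest such number with $q\ge2n$. On $[-1,1]^q$ we have $\norm{h_\zeta}_{X^s}\le Cq^{s/d}$. Hence, for a small constant $c_0>0$, the conductivities
\[
a_\zeta=1+c_0q^{-s/d}h_\zeta,\qquad\zeta\in[-1,1]^q,
\]
belong to $\cA_s$ and satisfy the hypothesis of Lemma \ref{L:conc}. The smooth function $\varphi(\zeta)=\Phi(a_\zeta)$ therefore satisfies
\begin{equation}\label{eq:hess}
\nabla^2\varphi\le-\beta\,\mathrm{Id}\quad\text{on }[-1,1]^q,\qquad\beta=c\,n^{-1-2s/d}.
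\end{equation}
In contrast, the prediction $\widehat\varphi(\zeta)=D(P_{H,n}a_\zeta)$ is invariant under translations by the subspace
\[
Z=\{\zeta\in\R^q:\ P_{H,n}h_\zeta=0\},\qquad\dim Z\ge q-n\ge n .
\]

\subsection{Proof of the lower bounds}

\begin{proof}[Lower bound in Theorem \ref{T1}]
Let $p(t)$ be the probability density proportional to $(1-t^2)_+^4$. Let $\eta$ be the law of $a_\zeta$ when $\zeta$ has density $\mathbf p(\zeta)=\prod_ip(\zeta_i)$. Denote by $\Pi$ the orthogonal projection onto $Z$, and by $\Delta_Z=\sum\Pi_{ij}\partial_i\partial_j$ the Laplacian along $Z$.

We have $\mathbf p\in C_c^2(\R^q)$. Integrating first along $Z$ gives $\int\widehat\varphi\,\Delta_Z\mathbf p=0$. Integration by parts and \eqref{eq:hess} then give
\begin{equation}\label{eq:bh}
\int(\widehat\varphi-\varphi)\,\Delta_Z\mathbf p=-\int\mathbf p\,\Delta_Z\varphi\ge\beta\dim Z .
\end{equation}
On the other hand,
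\[
\frac{\Delta_Z\mathbf p}{\mathbf p}=\sum_i\Pi_{ii}\frac{p''}p(\zeta_i)+2\sum_{i<j}\Pi_{ij}\frac{p'}p(\zeta_i)\frac{p'}p(\zeta_j).
\]
Under $p$, the functions $p'/p$ and $p''/p$ have mean zero and finite variance. The summands are therefore orthogonal in $L^2(\mathbf p)$, and
\[
\norm{\Delta_Z\mathbf p/\mathbf p}_{L^2(\mathbf p)}^2\le C\sum_{i,j}\Pi_{ij}^2=C\dim Z .
\]
Applying the Cauchy--Schwarz inequality in \eqref{eq:bh}, we get
\[
\norm{\widehat\varphi-\varphi}_{L^2(\mathbf p)}\ge c\beta\sqrt{\dim Z}\ge c\,n^{-1/2-2s/d}.
\]
With \eqref{eq:red}, this is the lower bound.

In case (H), consider instead the law of
\[
a=1+c_0\sum_{k\ge1}2^{-ks}h_{\zeta^{(k)}},
\]
where the vectors $\zeta^{(k)}\in[-1,1]^{2^{kd}}$ are independent and distributed as above. The derivatives of order $j$ of the $k$th term are $O(2^{k(j-s)})$. Since $s$ is not an integer, $\norm{a-1}_{C^s}\le Cc_0$. So for small $c_0$, we have $a\in\cA_s$ and Lemma \ref{L:conc} applies. Given $n$, condition on all levels except the one chosen above. Then \eqref{eq:hess} still holds, and the same argument gives the bound.
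\end{proof}

\begin{proof}[Lower bounds in Theorem \ref{T2}]
Fix a basis, and let $\zeta$ be an extreme point of $Z\cap[-1,1]^q$. At least $\dim Z$ of its coordinates equal $\pm1$. By \eqref{eq:hess},
\[
2\varphi(0)-\varphi(\zeta)-\varphi(-\zeta)\ge\beta|\zeta|^2\ge\beta n .
\]
But $\widehat\varphi$ takes the same value at these three points. So the error is at least $\beta n/4$ at one of them. This proves the lower bound in (i). It also proves (ii), with $\eta$ uniform on the three corresponding conductivities.

For (iii), let $\zeta'\in\{\pm1\}^n$, $\zeta''\in\{\pm1\}^{q-n}$ and $\tau\in\{0,1\}$ be independent and uniform. Let $\eta$ be the law of $a_\zeta$ with $\zeta=(\zeta',\tau\zeta'')$. The coordinates of $\zeta$ are centred and uncorrelated. The first $n$ have variance $1$, and the others have variance $1/2$. The bumps are orthogonal in $L^2(\Omega)$ and have equal norms. Thus the leading $n$ eigenvectors span the first $n$ bumps, and $\widehat\varphi$ depends only on $\zeta'$. Consequently,
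\[
\E\big[(1-2\tau)(\varphi-\widehat\varphi)(\zeta)\big]=\tfrac12\E\big[\varphi(\zeta',0)-\varphi(\zeta',\zeta'')\big]\ge\tfrac14\beta(q-n)\ge\tfrac14\beta n .
\]
Here we used \eqref{eq:hess} and the symmetry of $\zeta''$. Since $|1-2\tau|=1$, the claim follows from \eqref{eq:red}.
\end{proof}

\section{The Calder\'on mapping under ellipticity bounds alone}\label{S:rough}

This section proves Theorem \ref{T3}. Assumption \eqref{eq:mu} is not used.

\subsection{The first three orders in the contrast}

Fix $\tau>0$ and an orthonormal basis $(f_i)_{i\ge1}$ of $H^{1/2}(\partial\Omega)$ consisting of smooth functions. Let $\Pi_p$ be the projection onto the first $p$ of them. The forms $\Lambda_a$, $a\in\cB_\delta$, are uniformly bounded, and $\int\norm{f-\Pi_pf}_{H^{1/2}}^2\,d\mu\to0$. So we can fix $p$ such that
\[
\norm{\Lambda_a-\Lambda_a(\Pi_p\cdot,\Pi_p\cdot)}_{W_\mu}\le\tau\qquad\text{for all }a\in\cB_\delta .
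\]
Expand $\Lambda_a(\Pi_p\cdot,\Pi_p\cdot)$ by \eqref{eq:born}, with $b=1$ and $h=a-1$. Stopping after $k$ terms leaves an error of at most $C\delta^{k+1}$ in $W_\mu$, with $C$ independent of $p$.

The first-order term is determined by $p^2$ sensors. By Lemma \ref{L:real}, $\lim\cU_n(\cB_\delta)\le C\delta^2+2\tau$.

Now put $U_i=\nabla u_1^{f_i}$ and $Y_i=\Gamma_1(hU_i)$. On the pair $(f_i,f_j)$, the first three terms add up to
\begin{equation}\label{eq:three}
I_1-I_2+I_3=\int_\Omega h\,(U_i\cdot U_j-Y_i\cdot U_j+Y_i\cdot Y_j).
\end{equation}
On a smooth domain, $\Gamma_1$ is bounded on $L^4$ \cite{JK}. Hence $\norm{Y_i}_4\le C_p$ for all $a\in\cB_\delta$ and $i\le p$.

Fix $\eta$. In \eqref{eq:three}, replace $h$, $Y_i$ and $Y_j$ by their averages \eqref{eq:av}. As $\rho\to0$, the new integral converges boundedly to the old one for each $a$, and therefore in $L^2(\eta)$. Fix $\rho$ so that the resulting error in $L^2(\eta;W_\mu)$ is at most $\tau$.

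At a given point, the new integrands are polynomials in $1+dp$ sensors of $a$. Their $L^2(\Omega)$ norms are at most $C_p$, whatever $\rho$ is. Apply Lemma \ref{L:MC}(b) with $k$ points, and choose a good realization by Fubini's theorem. The error is at most $C_pk^{-1/2}$, which is at most $\tau$ for a number $k$ \emph{independent of $\eta$}. By Lemma \ref{L:real},
\[
\cE_{k(1+dp)}(\cB_\delta)\le C\delta^4+4\tau .
\]
Since $\tau$ was arbitrary, both upper bounds follow.

\subsection{The order of two scales is visible from the boundary}

We use $\Phi$ and $u_1$ from Section \ref{S:red}. The classes $\cB_\delta$ increase with $\delta$, so it suffices to prove the lower bounds for small $\delta$. Fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1/4$, supported where $|\nabla u_1-\mathbf e|\le1/4$. For a large integer $L$ and $i,j\ge1$, set
\[
h_i(x)=\delta\chi(x)\cos(L^ix_1),\qquad h_j'(x)=\delta\chi(x)\cos(L^jx_2),\qquad a_{ij}=1+h_i+h_j' .
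\]

We recall the theorem of reiterated homogenization \cite{BLP,AB}. Let $A(x,y,z)$ be smooth, uniformly elliptic, and periodic in $y$ and $z$. If $\epsilon_1\to0$ and $\epsilon_2/\epsilon_1\to0$, then $A(x,x/\epsilon_1,x/\epsilon_2)$ H-converges to the matrix obtained by periodic homogenization first in $z$ and then in $y$. In particular, the Dirichlet energies for fixed boundary data converge. For a diagonal matrix depending on a single periodic coordinate, homogenization takes the harmonic mean of the corresponding entry and the arithmetic means of the others.

Write $t=\delta\chi(x)$, and suppose that $i>j$. The first homogenization gives
\[
\diag\big(\sqrt{v^2-t^2},v,\dots,v\big),\qquad v=1+t\cos y_2 .
\]
The second gives $A_+=\diag(\sigma_1,\sigma_2,1,\dots,1)$, where
\[
\sigma_1=\frac1{2\pi}\int_0^{2\pi}\sqrt{(1+t\cos y)^2-t^2}\,dy,\qquad\sigma_2=\sqrt{1-t^2}.
\]
For $i<j$ the limit is $A_-=\diag(\sigma_2,\sigma_1,1,\dots,1)$. Thus, for fixed $i\ne j$,
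\begin{equation}\label{eq:hom}
\lim_{L\to\infty}\Phi(a_{ij})=\Phi(A_{\sgn(i-j)}).
\end{equation}

We have $\sqrt{v^2-t^2}=v-\frac{t^2}{2v}-\frac{t^4}{8v^3}+O(t^6)$. The mean of $1/v$ is $(1-t^2)^{-1/2}$, and the mean of $v^{-3}$ is $1+O(t^2)$. Hence
\[
\sigma_1=1-\frac{t^2}2-\frac{3t^4}8+O(t^6),\qquad\sigma_2=1-\frac{t^2}2-\frac{t^4}8+O(t^6).
\]
By \eqref{eq:id}, $\norm{\nabla u_{A_\pm}-\nabla u_1}_2=O(\delta^2)$, and then
\begin{equation}\label{eq:gap}
\Delta:=\Phi(A_-)-\Phi(A_+)=\frac{\delta^4}4\int_\Omega\chi^4\big((\partial_1u_1)^2-(\partial_2u_1)^2\big)+O(\delta^6)\ge c\,\delta^4 .
\end{equation}

The lower bound for $\cU_n$ already follows. As $L\to\infty$, $a_{21}$ converges weakly to $1$ in $L^2(\Omega)$. So $F(a_{21})\to F(1)$ for every DeepONet $F$. On the other hand, Dirichlet's principle gives
\[
\Phi(1)-\Phi(A_+)\ge\int_\Omega(\mathrm{Id}-A_+)\nabla u_1\cdot\nabla u_1\ge c\,\delta^2 .
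\]
By \eqref{eq:red} and \eqref{eq:hom}, $\cU_n(\cB_\delta)\ge c\delta^2$.

\subsection{The order of two scales is hidden from linear encoders}

A single linear functional, read with infinite precision, could identify $(i,j)$ from $a_{ij}$. We prevent this by adding a few oscillations of the same type, with small random amplitudes.

For $J\ge2$, draw a pair $(i,j)$ of distinct elements of $\{1,\dots,J\}$ with probability
\[
\frac1{Z_J|i-j|},\qquad Z_J=\sum_{i\ne j}\frac1{|i-j|}.
\]
Let $H_{J-1}=\sum_{k<J}1/k\ge\log J$. Each row of the sum $Z_J$ lies between $H_{J-1}$ and $2H_{J-1}$. Hence $Z_J\ge J\log J$, and the laws of $i$ and of $j$ are at most twice the uniform law.

Hilbert's inequality $|\sum_{i\ne j}x_iy_j/(i-j)|\le\pi|x||y|$ shows that, for any sets of indices $I$ and $I'$,
\begin{equation}\label{eq:hil}
\big|\E\big[\sgn(i-j)\mathbf 1_I(i)\mathbf 1_{I'}(j)\big]\big|\le\frac\pi{\log J}.
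\end{equation}

Put $T=32n$. For $1\le k\le T$, draw $i_k,j_k$ uniformly in $\{1,\dots,J\}$, and $\xi_k,\xi_k'$ uniformly in $[-\gamma,\gamma]$. These variables are independent of each other and of $(i,j)$.

\begin{lemma}\label{L:GT}
For every $n\ge1$ and $\gamma>0$ there is $J$ with the following property. For all vectors $v_1,\dots,v_J,v_1',\dots,v_J'\in\R^n$ and every Borel function $\varsigma\colon\R^n\to[-1,1]$,
\[
\E\Big[\sgn(i-j)\ \varsigma\Big(v_i+v_j'+\sum_{k=1}^T(\xi_kv_{i_k}+\xi_k'v'_{j_k})\Big)\Big]\le\frac12 .
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} Call $i$ good if $v_i=\sum_k\theta_kv_{i_k}$ for some $\theta\in[-1,1]^T$. Define good $j$ in the same way, using the vectors $v'_{j_k}$.

Among any $T+1$ vectors in $\R^n$, choose a basis of their span with maximal volume. By Cramer's rule, each remaining vector is a combination of this basis with coefficients in $[-1,1]$. So at most $n$ of the vectors fail to be such a combination of the others. If $i$ were uniform, exchangeability would show that it is bad with probability at most $n/(T+1)$. For the actual law of $i$, the probability is at most $2n/(T+1)\le1/16$. The same holds for $j$. Bad indices therefore contribute at most $1/8$ to the expectation.

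{\bf Step 2.} Condition on all the $i_k$ and $j_k$. For each good $i$ and each good $j$, fix coefficient vectors $\theta(i)$ and $\theta'(j)$. After averaging in $\xi,\xi'$, the value of $\varsigma$ becomes $\Theta(\theta(i),\theta'(j))$, where
\[
\Theta(\theta,\theta')=\E_{\xi,\xi'}\ \varsigma\Big(\sum_k(\theta_k+\xi_k)v_{i_k}+\sum_k(\theta_k'+\xi_k')v'_{j_k}\Big).
\]
Shifting the uniform density on $[-\gamma,\gamma]$ by $t$ changes it by at most $|t|/\gamma$ in $L^1$. Hence $|\Theta|\le1$, and $\Theta$ is $\gamma^{-1}$-Lipschitz for the $\ell^1$ norm.

{\bf Step 3.} Partition $[-1,1]^T$ into $P$ sets of $\ell^1$-diameter at most $\gamma/16$, where $P$ depends only on $T$ and $\gamma$. Replace $\theta(i)$ and $\theta'(j)$ by fixed representatives of their sets. This changes $\Theta$ by at most $1/8$. On good pairs, the resulting function is constant on each of at most $P^2$ products $I\times I'$. By \eqref{eq:hil}, the expectation in the statement is at most
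\[
\frac18+\frac18+\frac{\pi P^2}{\log J}.
\]
This is at most $1/2$ when $J$ is large.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T3}]
Fix $n$. Let $\eta$ be the law of
\[
a=a_{ij}+\sum_{k=1}^T(\xi_kh_{i_k}+\xi_k'h'_{j_k}).
\]
The parameters are chosen in the following order.

The sum is bounded by $T\gamma\delta/2$, and $\Phi$ is Lipschitz on $\cB_\delta$ for the $L^\infty$ norm by \eqref{eq:id}. First choose $\gamma\le1/T$ so small that $|\Phi(a)-\Phi(a_{ij})|\le\Delta/8$, whatever $J$ and $L$ are. Note that $a\in\cB_\delta$. Next choose $J$ by Lemma \ref{L:GT}. Finally, by \eqref{eq:hom}, choose $L$ so large that $|\Phi(a_{ij})-\Phi(A_{\sgn(i-j)})|\le\Delta/8$ for all distinct $i,j\le J$.

Let $\overline\Phi=\frac12(\Phi(A_+)+\Phi(A_-))$. With these choices, almost surely,
\begin{equation}\label{eq:sep}
\sgn(i-j)\big(\overline\Phi-\Phi(a)\big)\ge\Delta/4 .
\end{equation}

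Now take any DeepONet $F$ of input size $n$, and let $D$ be as in \eqref{eq:red}. Apply Lemma \ref{L:GT} with $v_i=P_{H,n}h_i$, $v_j'=P_{H,n}h_j'$ and
\[
\varsigma(y)=\begin{cases}1&\text{if }D(P_{H,n}1+y)<\overline\Phi,\\-1&\text{otherwise.}\end{cases}
\]
The lemma shows that $\varsigma$ disagrees with $\sgn(i-j)$ with probability at least $1/4$. On that event, \eqref{eq:sep} gives $|D(P_{H,n}a)-\Phi(a)|\ge\Delta/4$. By \eqref{eq:red} and \eqref{eq:gap},
\[
\norm{\Lambda-F}_{L^2(\eta;W_\mu)}\ge c\Delta\ge c\,\delta^4,
\]
with $c$ independent of $n$. The measure $\eta$ has the support described in the theorem.
\end{proof}

\section{Discussion}\label{S:disc}

\subsection{Conclusions}

The best coordinates for predicting $\Lambda_a$ differ from the best coordinates for reconstructing $a$. The rate of Theorem \ref{T1} is the product of two factors. The factor $n^{-2s/d}$ is the effect of the unresolved oscillations on the boundary data. The factor $n^{-1/2}$ is the relative accuracy with which random sensors measure that effect. Without smoothness bounds, a bounded number of sensors still captures the first three orders in the contrast. The fourth order depends on how the scales are arranged, and this cannot be read off.

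\subsection{Unsolved problems}

Our upper bounds control the input size only. We have not estimated the hidden layers or the cost of training. The lower bounds hold however large the hidden layers are.

We do not know the exact rate in Theorem \ref{T1} when $\mu$ has only a second moment in $H^{1/2}(\partial\Omega)$. Our lower bound remains valid there, but our upper bound uses \eqref{eq:mu}. We also do not know whether the obstruction in Theorem \ref{T3} persists when each linear functional may depend on the values of the previous ones.

\end{document}
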